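# Total variation thresholds for time dependent linear eigenvalue statistics of circulant-type matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose, Maurya and Saha proved that centred traces of powers of the $n\times n$ reverse circulant and symmetric circulant matrices with Brownian entries converge weakly to Gaussian processes. We sample such statistics with mesh $1/r$ on $[1,2]$ and study their total variation distance from the limit. For a fixed power $p\ge2$ (even in the reverse circulant case), the distance tends to $0$ if $r/n\to0$ and to $1$ if $r/n\to\infty$. For the trace norm of the reverse circulant matrix it tends to $0$ whenever $r=o(e^{2\pi n})$. The constant $2\pi$ is sharp: if $r\ge e^{(2\pi+\delta)n}$ with $\delta>0$ fixed, the distance tends to $1/2$ along odd $n$ and to $3/4$ along even $n$.

## 1. Introduction and main results

The linear eigenvalue statistic of a real symmetric matrix $A$ with test function $\phi$ is $\operatorname{Tr}\phi(A)=\sum_k\phi(\lambda_k)$. For traces of powers of Gaussian patterned matrices, asymptotic normality holds in total variation. This was shown by Chatterjee [10] for Toeplitz matrices and by Adhikari and Saha [1] for circulant-type and Hankel matrices.

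For time dependent entries, the available theorems concern weak convergence. See Maurya and Saha [18] for circulant matrices, Bose, Maurya and Saha [5] for the two matrices below, and Kumar, Maurya and Saha [16] for a large class of patterns. We ask how far the theorems of [5] survive in total variation.

Let $b_0,b_1,\dots$ be independent standard Brownian motions.

**Reverse circulant matrix:** $RC_n(t)$ has $(i,j)$ entry $n^{-1/2}b_{(i+j-2)\bmod n}(t)$.

**Symmetric circulant matrix:** $SC_n(t)$ has $(i,j)$ entry $n^{-1/2}b_{\min(|i-j|,\,n-|i-j|)}(t)$.

For $A_n=RC_n$ or $SC_n$, put
$$X_n(t)=n^{-1/2}\{\operatorname{Tr}\phi(A_n(t))-\mathbb E\operatorname{Tr}\phi(A_n(t))\}.$$
We write $\mathrm{TV}$ for the total variation distance between laws, with values in $[0,1]$. For two processes, $\mathrm{TV}_r$ is the distance between their samples at the times $1+i/r$, $0\le i\le r$, and $\mathrm{TV}_\infty$ is the distance on $C[1,2]$.

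Our first theorem treats the statistics of [5].

**Theorem 1.** *Let $\phi(x)=x^p$ with $p\ge2$, and let $p$ be even if $A_n=RC_n$. Let $N_p$ be the Gaussian limit of $X_n$, given in (3). There is $C=C(p)$ such that for all $n,r$:*

*(a) for arbitrary $0<t_1<\dots<t_r$,* $\ \mathrm{TV}\big((X_n(t_i))_{i\le r},(N_p(t_i))_{i\le r}\big)\le C\sqrt{r/n}$;

*(b)* $\mathrm{TV}_r(X_n,N_p)\ge1-C(n/r)^{1/(8p)}$.

For $RC_n$ and $p=2$, convergence in the smaller range $r=o(n^{1/3})$ follows from the Gaussian approximation of Wishart matrices [7, 15].

The obstruction in (b) is that $X_n$ has random quadratic variation. The trace norm of $RC_n$ avoids it. Put $m=\lfloor(n-1)/2\rfloor$ and $\ell=n-2m\in\{1,2\}$. By the discrete Fourier transform [6, Chapter 1], the eigenvalues of $RC_n(t)$ are
$$\pm|W_k(t)|/\sqrt2\quad(1\le k\le m),\qquad B_l(t)\quad(1\le l\le\ell),\tag{1}$$
where the $W_k$ are planar and the $B_l$ are real standard Brownian motions, all independent. Let $G$ be the centred Gaussian process with the covariance of $|W_1|$. The next theorem concerns the $2m$ paired eigenvalues alone.

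**Theorem 2.** *Let $S_m=m^{-1/2}\sum_{k\le m}(|W_k|-\mathbb E|W_k|)$. Then $\mathrm{TV}_\infty(S_m,G)\to0$.*

The one or two unpaired eigenvalues destroy this convergence, but only at an exponentially fine mesh. This is our main result.

**Theorem 3.** *Let $A_n=RC_n$, $\phi(x)=|x|$ and $r=r(n)$.*

*(a) If $r=o(e^{2\pi n})$, then $\mathrm{TV}_r(X_n,G)\to0$.*

*(b) If $e^{(2\pi+\delta)n}\le r\le\infty$ for a fixed $\delta>0$, then $\mathrm{TV}_r(X_n,G)$ tends to $1/2$ along odd $n$ and to $3/4$ along even $n$.*

The last theorem shows that this example is essentially unique in a natural class.

**Theorem 4.** *Let $A_n=RC_n$. Suppose $\phi$ is even, continuous and $C^1$ on $(0,\infty)$, where $|\phi'(x)|\le C(1+x)^C$. Suppose also that $\phi$ is not of the form $a+b|x|$. Let $N_\phi$ be the centred Gaussian process with the covariance of $\sqrt2\,\phi(|W_1|/\sqrt2)$. Then $\mathrm{TV}_\infty(X_n,N_\phi)\to1$.*

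**Remark 5.** Theorem 3 reduces to detecting $n^{-1/2}|B_l|$ in Brownian noise. This is akin to the random coin tossing problem of Harris and Keane [13], and to marginal disorder relevance in pinning models [12, 3, 8]. The idea of testing with a form of logarithmically growing degree is taken from Berger and Lacoin [3], who refined [12]. The chaos kernels in those models are positive products of renewal functions. Ours change sign, and Lemma 13 supplies the required product structure.

**Remark 6.** We do not determine the behaviour inside the windows $r\asymp n$ and $\log r=2\pi n+o(n)$ beyond what is stated above. The proofs do not use the results of [5]. In particular we recompute $N_p$, because the covariance printed in Theorem 1 of the October 2020 version of [5] vanishes for $\phi(x)=x^2$, where its value is $2\min(s,t)^2$.

Sections 2–5 prove Theorems 1–4 in order. We use basic Malliavin calculus and hypercontractivity [19], and the Cameron–Martin and Feldman–Hájek theorems [4]. Positive constants $c,C$ may change from line to line and may depend on $p$, $\phi$ or $\delta$.

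## 2. Proof of Theorem 1

Write $n^{-1/2}\operatorname{Tr}A_n(t)^p=\Psi(b(t))$, where $b$ is the vector of inputs and $\Psi$ is a homogeneous polynomial. Its Hermite expansion gives symmetric tensors $\alpha_q$ such that
$$X_n(t)=\sum_qt^{(p-q)/2}I_q(\alpha_q\otimes\mathbf 1_{[0,t]^q}).\tag{2}$$
Here $I_q$ is the multiple Wiener integral with respect to $b$, and $q$ runs over $1\le q\le p$ with $q\equiv p\pmod 2$. Let $\otimes_s$ denote contraction of $s$ indices.

**Lemma 7.** *(i) $q!\|\alpha_q\|^2=a_q+O(1/n)$ with $a_q>0$.*

*(ii) $\|\alpha_q\otimes_s\alpha_{q'}\|^2\le C/n$ for $s\ge1$, unless $s=q=q'$.*

*(iii) The symmetrisation of $\alpha_p\otimes_1\alpha_p$ has squared norm at least $c/n$.*

*Proof.* The tensor in (iii) represents the nonzero polynomial $|\nabla\Psi|^2/p^2$, so it suffices to consider large $n$.

For $RC_n$, (1) shows that $\sqrt n\,\alpha_q$ is a sum of $m$ copies of one fixed tensor and $\ell$ copies of another, on mutually orthogonal subspaces. The first tensor is nonzero, because all Laguerre coefficients of $y^{p/2}$ up to order $p/2$ are nonzero. Contractions act blockwise, and all three claims follow.

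The eigenvalues of $SC_n(t)$ are $v_k\cdot b(t)$, $k\in\mathbb Z_n$, where $v_k=v_{-k}$ and
$$\Gamma_{kl}:=v_k\cdot v_l=\mathbf 1_{k=l}+\mathbf 1_{k=-l}-n^{-1}\big(1+(\ell-1)(-1)^{k+l}\big).$$
Thus $\alpha_q$ is a fixed positive multiple of $n^{-1/2}\sum_k\Gamma_{kk}^{(p-q)/2}v_k^{\otimes q}$. The sum $\sum_{k,l}(\Gamma_{kk}\Gamma_{ll})^{(p-q)/2}\Gamma_{kl}^q$ equals $2n+O(1)$ for $q\ge2$ and $n+O(1)$ for $q=1$. This gives (i).

The squared norm in (ii) is at most
$$Cn^{-2}\sum_{k,l,k',l'}|\Gamma_{kl}|^s|\Gamma_{k'l'}|^s|\Gamma_{kk'}|^{q-s}|\Gamma_{ll'}|^{q'-s}.$$
At least three exponents are positive and $\sum_l|\Gamma_{kl}|\le4$, which gives (ii).

Finally, $\|\sum_k\pm v_k^{\otimes(p-1)}\|^2\le Cn$. Hence $\alpha_p\otimes_1\alpha_p$ differs by $O(1/n)$ in norm from $\frac2n\sum_kv_k^{\otimes(2p-2)}$. This symmetric tensor has squared norm at least $c/n$. ∎

With independent standard Brownian motions $\beta_q$, define
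$$N_p(t)=\sum_q\sqrt{a_q}\,t^{(p-q)/2}\beta_q(t^q).\tag{3}$$

*Proof of Theorem 1(a).* We may assume that $n$ is large and $r\le n$. We use the Malliavin–Stein method of Nourdin and Peccati, with adapted integrands.

**Step 1.** Put $t_0=0$ and $J_i=(t_{i-1},t_i]$. Let $\chi_{iq}$ be the indicator of $\{u\in\mathbb R_+^q:\max u\in J_i\}$, normalised in $L^2$, and let $\chi^*_{iq}=\chi_{iq}\mathbf 1_{\{u_1=\max u\}}$. With $\bar\alpha_q=\alpha_q/(\sqrt{q!}\|\alpha_q\|)$, set
$$F_{iq}=I_q(\bar\alpha_q\otimes\chi_{iq}),\qquad U_{iq}(s)=qI_{q-1}(\bar\alpha_q\otimes\chi^*_{iq}(s,\cdot)).$$
The vector $F$ has identity covariance, and $F=\boldsymbol\delta(U)$, where $\boldsymbol\delta$ is the divergence. So the matrix $\tau_{iq,jq'}=\langle DF_{iq},U_{jq'}\rangle$ has mean $I$.

In the product formula for $\tau_{iq,jq'}$, each contraction factors into a tensor part and a time part. The time part always contracts the variable $u_1\in J_j$. Lemma 7 and Cauchy–Schwarz give
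$$\operatorname{Var}\tau_{iq,jq'}\le Cn^{-1}\|\chi_{iq}\mathbf 1_{\{u_1\in J_j\}}\|^2.$$
Summing first over $j$ yields $\mathbb E\|\tau-I\|^2\le Cr/n$ in Hilbert–Schmidt norm. Since the chaos orders are bounded,
$$\mathbb E(\|\tau-I\|^2+\|D\tau\|^2)^2\le C(r/n)^2.\tag{4}$$

Likewise, $\|U_{iq}\|^2+\|DU_{iq}\|^2$ has bounded mean and variance $O(1/n)$. Let $\Theta$ be $p$ times the maximum of these variables, so that $\mathbb E\Theta^2\le C$. As $U_{iq}$ is supported in $J_i$, every vector $x$ satisfies
$$\Big\|\sum x_{iq}U_{iq}\Big\|^2+\Big\|\sum x_{iq}DU_{iq}\Big\|^2\le\Theta|x|^2.\tag{5}$$

**Step 2.** Let $\zeta\in[0,1]$ be a fixed smooth function of $\|\tau-I\|$, equal to $1$ below $1/4$ and to $0$ above $1/2$. Put $A=\zeta(\tau^{-1}-I)$. Both $\zeta$ and $A$ are Lipschitz in $\tau$ with absolute constants, and $A=0$ at $\tau=I$.

Let $Z$ be a standard Gaussian vector, $T_s$ the Ornstein–Uhlenbeck semigroup, and $g\in C_c^\infty$ with $0\le g\le1$. The field $\psi=-\int_0^\infty\nabla T_sg\,ds$ satisfies
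$$\operatorname{div}\psi-x\cdot\psi=g-\mathbb Eg(Z),\qquad|\psi|\le\int_0^\infty(e^{2s}-1)^{-1/2}ds=\pi/2.$$
Integration by parts along $\zeta U\tau^{-1}=\zeta U+UA$ gives
$$\mathbb E\big[\zeta\,(g(F)-\mathbb Eg(Z))\big]=\mathbb E\big[\psi(F)\cdot(\boldsymbol\delta(UA)-\langle D\zeta,U\rangle)\big].$$
By (4), (5) and the inequality $\mathbb E\boldsymbol\delta(u)^2\le\mathbb E\|u\|^2+\mathbb E\|Du\|^2$, the right side is $O(\sqrt{r/n})$. Also $\mathbb E(1-\zeta)\le Cr/n$. Hence $\mathrm{TV}(F,Z)\le C\sqrt{r/n}$.

By (2), the vector $(X_n(t_i))$ is a linear image of $\big((q!\|\alpha_q\|^2/a_q)^{1/2}F_{iq}\big)$. The same map sends $Z$ to $(N_p(t_i))$ in law. Rescaling the coordinates of $Z$ by $1+O(1/n)$ costs $O(\sqrt r/n)$, by Pinsker's inequality. ∎

For (b) we need the following anti-concentration bound.

**Result 8** (Carbery–Wright [9]). If $Y\ne0$ lies in the sum of the Wiener chaoses of order at most $q$, then $\mathbb P(|Y|\le u\|Y\|_2)\le Cq\,u^{1/q}$.

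*Proof of Theorem 1(b).* Assume $r\ge n$. Let $Q_r(y)$ be the sum of squared increments of a path $y$ along the grid.

By (2) and (3), $X_n$ and $N_p$ are Itô processes on $[1,2]$. Their drifts, and the norms of their diffusion coefficients, have uniformly bounded moments. For either process $Y$, with quadratic variation $[Y]$ over $[1,2]$,
$$Q_r(Y)-[Y]=2\int_1^2\big(Y(t)-Y(\lfloor rt\rfloor/r)\big)\,dY(t)$$
therefore has second moment at most $C/r$.

Now $[N_p]$ is a constant $v$, whereas $[X_n]=\int_1^2|\nabla\Psi(b(t))|^2dt$. The top chaos kernel of $[X_n]$ is $p^2$ times the tensor in Lemma 7(iii), multiplied by $\int_1^2\mathbf 1_{[0,t]^{2p-2}}dt$. So $\|[X_n]-v\|_2\ge cn^{-1/2}$. Testing with the event $\{|Q_r-v|\le u\}$ and applying Result 8, we get
$$1-\mathrm{TV}_r(X_n,N_p)\le \frac{C}{ru^2}+C(u\sqrt n)^{1/(2p-2)}.$$
Take $u=(nr)^{-1/4}$. ∎

## 3. Proof of Theorem 2

Let $\gamma$ be the law of a standard Gaussian vector or sequence $Z$. Let $H_a$ be its orthonormal Hermite polynomials, indexed by multi-indices. For $\xi$ with subgaussian coordinates, put
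$$\hat\xi(a)=\mathbb EH_a(\xi),\qquad[\xi]_k^2=\sum_{|a|=k}\hat\xi(a)^2,\qquad\mathcal S_\xi(z)=\mathbb Ee^{z\cdot\xi-|z|^2/2}=\sum_a\hat\xi(a)\frac{z^a}{\sqrt{a!}}.$$
We use three standard facts.

- **(H1)** If $\xi=(1-\sum\varepsilon_l^2)^{1/2}Z+\sum\varepsilon_l\xi^{(l)}$ with independent terms, then $\mathcal S_\xi(z)=\prod_l\mathcal S_{\xi^{(l)}}(\varepsilon_lz)$.
- **(H2)** The norm making the $z^a/\sqrt{a!}$ orthonormal is rotation invariant. Homogeneous polynomials of degrees $i,j$ satisfy $\|PQ\|\le2^{(i+j)/2}\|P\|\|Q\|$, since symmetrisation contracts tensors.
- **(H3)** If $\sum_k[\xi]_k^2<\infty$, then $\xi$ has density $\sum_a\hat\xi(a)H_a$ with respect to $\gamma$, by uniqueness of Laplace transforms.

We also need three classical results.

**Result 9.** (i) (Prokhorov; see [2].) Normalised sums of centred i.i.d. vectors in $\mathbb R^j$ with a density and finite variance converge in total variation.

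(ii) (Shannon–Stam; see [11].) For independent vectors with finite variances and differential entropies, the entropy of $m^{-1/2}\sum_{i\le m}Y_i$ is at least the average of their entropies.

(iii) (Kato; see [14].) $\int_{\mathbb R^2}u^2|x|^{-1}dx\le C\|u\|_{H^{1/2}}^2$.

Lanconelli [17] proved a Prokhorov-type theorem on Wiener space for sums smoothed by independent Gaussian noise. Step 1 below is in that spirit. Step 2 finds the noise inside the summands.

**Proposition 10.** *Let $\xi$ be a centred sequence with subgaussian coordinates, with law $\mu\ll\gamma$ and with $[\xi]_k\le C^k$ for all $k$. Let $G$ be the centred Gaussian sequence with the same covariance. Then the law of $G$ is equivalent to $\gamma$, and the normalised sum $S_m$ of $m$ independent copies of $\xi$ converges to $G$ in total variation.*

*Proof.* We have $\mu\ge\theta\nu$ for some $\theta>0$ and some $\nu=\gamma(\cdot\mid E)$ with $\gamma(E)>0$. Under $\nu$, unit linear forms have uniformly bounded densities. Thus the covariances of $\nu$ and $\mu$ are both at least $cI$. The covariance $\Sigma$ of $\mu$ satisfies $\|\Sigma-I\|_{HS}^2=2[\xi]_2^2<\infty$, so Feldman–Hájek gives the equivalence. Expanding $\mathcal S_G(z)=e^{z\cdot(\Sigma-I)z/2}$ gives $[G]_k\le C^k$.

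**Step 1.** Fix $\sigma>0$ and put $\varepsilon^2=(1+m\sigma^2)^{-1}$. Replace the summands by copies of $G$, one at a time. The Hermite coefficients of $\xi$ and $G$ agree up to degree two, so (H1) and (H3) give, for large $m$,
$$\mathrm{TV}(\sigma Z+S_m,\sigma Z+G)\le m\,\mathrm{TV}\big(\sqrt{1-\varepsilon^2}Z+\varepsilon\xi,\sqrt{1-\varepsilon^2}Z+\varepsilon G\big)\le Cm\varepsilon^3\to0.\tag{6}$$

**Step 2.** Let $Y$ be a sample from $\nu$ minus its mean, and let $\bar Y_m$ be the normalised sum of $m$ copies. Let $D_j(\cdot)$ be the relative entropy of the first $j$ coordinates with respect to $\gamma$. Then $D_j(Y)$ increases to a limit $D_\infty\le-\log\gamma(E)$.

Fix $j<j'$. Condition on the first $j$ coordinates of every summand, and apply Result 9(ii) to the next $j'-j$. Conditioning only on the first $j$ coordinates of the sum can only increase the conditional entropy. Since $\bar Y_m$ and $Y$ have the same second moments,
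$$D_{j'}(\bar Y_m)-D_j(\bar Y_m)\le D_{j'}(Y)-D_j(Y).$$
By Pinsker's inequality, replacing all coordinates of $\bar Y_m$ after the $j$th by independent standard Gaussians costs at most $(D_\infty-D_j(Y))^{1/2}$, uniformly in $m$. With Result 9(i), this shows that $\bar Y_m$ is Cauchy in total variation. Its limit is Gaussian with covariance at least $cI$.

**Step 3.** Regard each copy of $\xi$ as drawn from $\nu$ with probability $\theta$. With probability tending to one, at least $\theta m/2$ copies are so drawn. By Step 2, $S_m$ is within $o(1)$ of $\sigma Z$ plus an independent sequence, for a fixed $\sigma>0$.

Now split the summands into two halves. By (6), the Gaussian component of the first half allows us to replace the second half by a Gaussian. This Gaussian has covariance at least $cI$, so (6) then allows us to replace the first half. ∎

We next compute Hermite coefficients. Let $B$ be a Brownian motion in $\mathbb R$ or $\mathbb R^2$ started at $x$, with semigroup $P_\tau$ and heat kernel $g_\tau$. For a mesh $h$, let $\hat\xi_x(a)$ denote the coefficients of
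$$\xi_i=h^{-1/2}\big(|B(ih)|-|B((i-1)h)|\big),\qquad i\ge1.$$
For $|a|=k$, let $\Delta_a$ be the set of $t_1<\dots<t_k$ having $a_i$ points in the cell $((i-1)h,ih]$ for each $i$. Put $\tau_j=t_j-t_{j-1}$ with $t_0=0$, and
$$f_\eta(x)=(|x|^2+\eta^2)^{1/2},\qquad\mathcal A_\eta v=\nabla f_\eta\cdot\nabla v+\tfrac12(\Delta f_\eta)v,\qquad c^\eta_t=P_{\tau_1}\mathcal A_\eta\cdots P_{\tau_k}\mathcal A_\eta1.$$

**Lemma 11.** $\displaystyle\hat\xi_x(a)=\sqrt{a!}\,h^{-k/2}\lim_{\eta\to0}\int_{\Delta_a}c_t^\eta(x)\,dt.$

*Proof.* Let $z(s)=z_i/\sqrt h$ on the $i$th cell, with finitely many $z_i$ nonzero. Put $J_0=1$ and $J_k(t)=\int_0^tJ_{k-1}\,z\,df_\eta(B)$. For $v\in C_b^\infty$, Itô's formula for $J_k(s)P_{t-s}v(B(s))$ gives
$$\mathbb E[J_k(t)v(B(t))]=\int_0^tz(s)\,\mathbb E\big[J_{k-1}(s)(\mathcal A_\eta P_{t-s}v)(B(s))\big]ds.$$
Iterating from $v=1$, we obtain $\mathbb EJ_k(\infty)=\sum_{|a|=k}z^ah^{-k/2}\int_{\Delta_a}c^\eta_t(x)\,dt$.

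On the other hand, $J_k$ is the degree $k$ part in $z$ of $\exp(J_1-\frac12[J_1])$. As $\eta\to0$, we have $J_1(\infty)\to z\cdot\xi$ and $[J_1](\infty)\to|z|^2$ in every $L^q$. Compare coefficients. ∎

**Lemma 12.** *Let $W$ be planar Brownian motion from the origin. The vector $\xi$ consisting of $|W(1)|$ and the normalised increments of $|W|$ along the grid in $[1,2]$ satisfies $[\xi]_k\le C^k$, uniformly in $r$.*

*Proof.* The field $e=\nabla f_\eta$ satisfies $|e|\le1$ and $|e(x)-e(y)|\le2\min(1,|x-y|/|x|)$. Hence
$$\int_{\mathbb R^2}\frac{|e(x)-e(y)|^2}{|x-y|^{3}}\,dy\le \frac C{|x|}.$$
The double integral formula for the $H^{1/2}$ norm and Result 9(iii) now give $\|eu\|_{H^{1/2}}\le C\|u\|_{H^{1/2}}$. Since $\int u\,\mathcal A_\eta v=\frac12\int e\cdot(u\nabla v-v\nabla u)$, the operator $\mathcal A_\eta:H^{1/2}\to H^{-1/2}$ is bounded uniformly in $\eta$. Plancherel's theorem and the bound $\int_0^1e^{-\tau\lambda}d\tau\le2/(1+\lambda)$ yield
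$$\int_0^1\|P_\tau\mathcal A_\eta v\|_{H^{1/2}}^2d\tau\le C\|v\|_{H^{1/2}}^2.\tag{7}$$

The same bound holds for the norms $\|e^{-y\cdot x}v\|_{H^{1/2}}$ with $y\in\{\pm1\}^2$. Indeed, conjugation by the weight adds the bounded multiplier $y\cdot\nabla f_\eta$ to $\mathcal A_\eta$, and turns $P_\tau$ into $e^\tau P_\tau$ followed by a translation. Moreover
$$1=\sum_y\frac{e^{y\cdot x}}{4\cosh x_1\cosh x_2},$$
and each term is finite in its own norm. The functions $H_{a_0}(|x|)g_1(x)e^{y\cdot x}$ are bounded in $L^2(\mathbb R^2)$ uniformly in $a_0$, because $H_{a_0}$ has unit Gaussian norm.

The set $\Delta_a$ has volume $h^k/a!$. So Lemma 11, Cauchy–Schwarz and $k$ applications of (7) give
$$\sum_{|a|=k}\hat\xi(a_0,a)^2\le\sup_\eta\int_{[0,1]^k}\Big|\int H_{a_0}(|x|)g_1(x)c_t^\eta(x)\,dx\Big|^2d\tau\le C^{k+1}.$$
Sum over the pairs $(a_0,k)$ of given total degree. ∎

*Proof of Theorem 2.* Encode $y\in C[1,2]$ by $y(1)$ and the Haar coefficients of $dy$. Brownian motion then has law $\gamma$. By Lemma 12 and rotation invariance, the sequence encoding $R=|W|$ satisfies $[\,\cdot\,]_k\le C^k$.

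The process $R$ has drift $1/(2R)$, and $\int_1^2R^{-2}dt<\infty$ almost surely. Its law is therefore absolutely continuous with respect to $\gamma$, by Girsanov's theorem. Its mean $\sqrt{\pi t/2}$ is encoded by a square summable sequence $u$. Centring preserves absolute continuity and multiplies $\mathcal S$ by $e^{-z\cdot u}$, which preserves the geometric bound by (H2). Apply Proposition 10. ∎

The proof also shows that $G$ and Brownian motion have equivalent laws on $C[1,2]$.

## 4. Proof of Theorem 3

From now on $B$ is one-dimensional. For even $v\in W^{1,1}(\mathbb R)$, put $\mathcal N(v)=\frac12\|v'\|_1\ge\|v\|_\infty$ and
$$\mathcal Av=\operatorname{sgn}\cdot v'+v(0)\delta_0=(\operatorname{sgn}\cdot v)'-v(0)\delta_0.\tag{8}$$
Both $\mathcal Av$ and $\mathcal A_\eta v$ have absolute mass at most $3\mathcal N(v)$. Also $P_\tau\mathcal A_\eta v\to P_\tau\mathcal Av$ in $W^{1,1}$, and $\mathcal N(g_\tau)=g_\tau(0)=(2\pi\tau)^{-1/2}$. Thus $|c_t^\eta|\le3^k\prod_j(2\pi\tau_j)^{-1/2}$, and dominated convergence in Lemma 11 gives
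$$\hat\xi_x(a)=\sqrt{a!}\,h^{-k/2}\int_{\Delta_a}v_1(x)\,dt,\qquad\text{where } v_k=g_{\tau_k},\quad v_j=P_{\tau_j}\mathcal Av_{j+1}.\tag{9}$$

To find the exact threshold we must remove the factor $3^k$. Put $\theta(s,t)=(\min(s,t)/\max(s,t))^{1/2}$ and
$$\Pi_j=\prod_{i=j}^k(2\pi\tau_i)^{-1/2},\qquad\Lambda_j=\prod_{i=j}^{k-1}\big(1+C_0\theta(\tau_i,\tau_{i+1})\big).$$

**Lemma 13.** *For a suitable absolute constant $C_0$,*
$$\mathcal N(v_j)\le\Pi_j\Lambda_j,\qquad\big||v_j(0)|/\Pi_j-1\big|\le\Lambda_j-1.$$

*Proof.* Write $\mathcal N_j=\mathcal N(v_j)$, and set $\mathcal N_{k+1}=\Pi_{k+1}=\Lambda_{k+1}=1$. For $j<k$ we have $\|v_{j+1}\|_1\le3\mathcal N_{j+2}$ and $\|v_{j+1}''\|_1\le C\mathcal N_{j+2}/\tau_{j+1}$.

If $\tau_j\le\tau_{j+1}$, use the first form in (8). As $v_{j+1}'(0)=0$,
$$\mathcal N\big(P_{\tau_j}(\operatorname{sgn}\cdot v_{j+1}')\big)\le\|v_{j+1}''\|_1.$$
If $\tau_j>\tau_{j+1}$, use the second form, together with
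$$\mathcal N\big(g_{\tau_j}'*(\operatorname{sgn}\cdot v_{j+1})\big)\le C\|v_{j+1}\|_1/\tau_j.$$
In both cases
$$v_j=\pm v_{j+1}(0)g_{\tau_j}+\rho_j,\qquad\mathcal N(\rho_j)\le\frac{C\mathcal N_{j+2}}{\max(\tau_j,\tau_{j+1})}=\frac{C\,\theta(\tau_j,\tau_{j+1})\,\mathcal N_{j+2}}{\sqrt{\tau_j\tau_{j+1}}}.$$
The claims hold for $j=k$. By downward induction,
$$\mathcal N(\rho_j)/\Pi_j\le C_0\theta(\tau_j,\tau_{j+1})\Lambda_{j+1}=\Lambda_j-\Lambda_{j+1},$$
and both claims follow. ∎

**Lemma 14.** *Uniformly in $x$:*

*(i) The sum of $\varepsilon^{2|a|}\hat\xi_x(a)^2$ over $a\ne0$ supported in $\{r+1,\dots,2r\}$ is at most $C/(2\pi\varepsilon^{-2}-\log r-C)$, provided the denominator is positive.*

*(ii) For $K\ge2$, we have $[(\xi_1,\dots,\xi_K)]_k^2\le(C\log K)^k$.*

*Proof.* Let $i_1<\dots<i_s$ be the support of $a$, and put $d_j=i_j-i_{j-1}$ with $i_0=0$. We claim that
$$|\hat\xi_x(a)|\le\prod_{j=1}^s\frac{C^{a_{i_j}-1}(1+1/d_j)}{\sqrt{2\pi d_j}}\prod_{j<s}\big(1+C\theta(d_j,d_{j+1})\big).\tag{10}$$

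Insert $|v_1|\le\Pi_1\Lambda_1$ in (9). If $t_i$ is alone in cell $i_j$, then $\theta(\tau_i,\tau_{i+1})\le2\theta(d_j,d_{j+1})$. Otherwise bound its factor in $\Lambda_1$ by a constant. If the first point of cell $i_j$ lies at distance $uh$ from the left endpoint, its gap is at least $(d_j-1+u)h\ge d_juh$.

The resulting integral factors over cells. A cell with one point contributes
$$\int_0^1(2\pi(d_j-1+u))^{-1/2}du\le(1+1/d_j)(2\pi d_j)^{-1/2}.$$
By Dirichlet's integral, a cell with $q\ge2$ points contributes at most
$$d_j^{-1/2}\sqrt{q!}\,2^{-q/2}/\Gamma(1+q/2)\le C^{q-1}(2\pi d_j)^{-1/2}.$$
This proves (10).

Now square (10), multiply by $\varepsilon^{2|a|}$ and sum. Each multiplicity contributes
$$\omega=\sum_{q\ge1}\varepsilon^{2q}C^{2q-2}=(\varepsilon^{-2}-C^2)^{-1}.$$
Since $\sum_d\theta(d',d)/d\le C$ uniformly in $d'$, summing successively over $d_s,\dots,d_2\le r$ contributes at most $\lambda_r=(\log r+C)/(2\pi)$ each time.

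In (i), the sum over $r<d_1\le2r$ is bounded. The total is therefore at most $C\omega\sum_{s\ge0}(\omega\lambda_r)^s=C/(\omega^{-1}-\lambda_r)$. In (ii), the total is at most $\sum_{s\ge1}(\omega\lambda_K)^s$, which is at most $1$ for $\varepsilon^2=c/\log K$. ∎

The next lemma is the matching lower bound. Fix $\delta>0$ and put
$$K=\lceil e^{(2\pi+\delta/2)n}\rceil,\qquad k=\lceil\log^2n\rceil,\qquad h=1/K.$$
For $|a|=k$ supported in $\{1,\dots,K\}$, set $\kappa_a=n^{-k/2}\int_{\mathbb R}\hat\xi_x(a)\,dx$. Let $\kappa^2=\sum_a\kappa_a^2$.

**Lemma 15.** $\kappa\to\infty$.

*Proof.* Keep only those $a$ with $k$ distinct cells such that $i_1\le K/2$, the gaps $d_2,\dots,d_k$ lie in $[n,K/(2k)]$, and no two consecutive gaps among these have ratio in $(1/n,n)$. On $\Delta_a$ we then have $\Lambda_2\le(1+2C_0n^{-1/2})^k=1+o(1)$.

By (8), $\int v_1\,dx=-v_2(0)$. By Lemma 13, this has modulus $(1+o(1))\Pi_2$, so by continuity it has constant sign on $\Delta_a$. Since $\tau_j\le(1+1/n)d_jh$ for $j\ge2$, for large $n$
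$$|\kappa_a|\ge\tfrac12n^{-k/2}K^{-1/2}\prod_{j=2}^k(2\pi d_j)^{-1/2}.$$
Given the previous gap, the sum of $1/d_j$ over the permitted values is at least $\log K-C\log n$. Therefore
$$\kappa^2\ge\frac1{10n}\Big(\frac{\log K-C\log n}{2\pi n}\Big)^{k-1}\ge\frac{(1+\delta/20)^{k-1}}{10n}\to\infty.\qquad∎$$

Let $\beta$ be a standard Brownian motion independent of the $B_l$, and define
$$\Xi=\sqrt{1-\ell/n}\;\beta+n^{-1/2}\sum_{l\le\ell}|B_l|.$$
Let $\mathcal Z$ be the event that some $B_l$ vanishes in $[1,2]$. By the arcsine law, $\mathbb P(\mathcal Z)=1-2^{-\ell}$. We take limits along a fixed parity of $n$.

**Proposition 16.** *(a) If $r=o(e^{2\pi n})$, then $\mathrm{TV}_r(\Xi,\beta)\to0$.*

*(b) If $e^{(2\pi+\delta)n}\le r<\infty$, there are sets $\mathcal E_n$ of paths, determined by the sample, such that $\mathbb P(\beta\in\mathcal E_n)\to0$ and $\mathbb P(\{\Xi\notin\mathcal E_n\}\cap\mathcal Z)\to0$.*

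*Proof.* (a) Replace the $|B_l|$ by Brownian motions, one at a time. Apply (H1), (H3) and Lemma 14(i) with mesh $1/r$ and $\varepsilon^{-2}\in\{n-1,n\}$. Each replacement changes the law of the increments by at most $C(2\pi n-\log r-C)^{-1/2}\to0$.

The variable $\beta(1)$ is independent of these increments and of the $B_l$. So replacing $\Xi(1)$ by an independent standard Gaussian costs $O(n^{-1/2})$.

(b) Starting at time $1$, cut the grid into $M=\lfloor r/K\rfloor$ windows $[s_{i-1},s_i]$ of $K$ cells each. Their length is $w=K/r\le2e^{-\delta n/2}$. Thus
$$C^kw^c\to0\quad\text{for all fixed }c,C>0.\tag{11}$$
Let $\Phi=\kappa^{-1}\sum_a\kappa_aH_a$. Let $\Phi_i(y)$ be its value at the normalised increments of the path $y$ in window $i$. Define
$$T(y)=\sqrt w\sum_{i\le M}\Phi_i(y).$$
Then $\mathbb ET(\beta)^2\le1$. Write $|B_l|=\beta_l+L_l$ by Tanaka's formula. We shall prove that
$$T(\Xi)=\kappa\sum_{l\le\ell}\big(L_l(2)-L_l(1)\big)+O_{\mathbb P}(1).\tag{12}$$
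The sum of local times is almost surely positive on $\mathcal Z$. So (12) and Lemma 15 prove (b), with $\mathcal E_n=\{T>\sqrt\kappa\}$.

**Step 1: moments.** For $S\subset\{1,\dots,\ell\}$, obtain $\Xi^S$ from $\Xi$ by replacing $|B_l|$ with $\beta_l$ for $l\notin S$. Then $\Xi^\emptyset$ is a standard Brownian motion.

Condition on the past $\mathcal F_{s_{i-1}}$. By scaling, (H1), (H2) and Lemma 14(ii), the normalised increments of $\Xi^S$ in window $i$ satisfy $[\,\cdot\,]_j\le C^j$, because $\log K\le Cn$. The polynomial $\Phi^4$ has degree $4k$, and hypercontractivity gives $\|\Phi^4\|_{L^2(\gamma)}\le7^{2k}$. Expanding it in Hermite polynomials, we get
$$\mathbb E\big(\Phi_i(\Xi^S)^4\mid\mathcal F_{s_{i-1}}\big)\le C^k.\tag{13}$$

**Step 2: reduction to one eigenvalue.** Each $B_l$ vanishes in a given window with probability at most $C\sqrt w$. Otherwise $L_l$ is constant there. When $\ell=2$, the difference
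$$\Phi_i(\Xi)-\Phi_i(\Xi^{\{1\}})-\Phi_i(\Xi^{\{2\}})+\Phi_i(\Xi^\emptyset)$$
is zero unless both $B_1$ and $B_2$ vanish in window $i$. By (13) and Hölder's inequality, these differences contribute at most $C^k\sqrt w\,Mw^{3/4}\to0$ to $T$ in $L^1$. Since $T(\Xi^\emptyset)=O_{\mathbb P}(1)$, it remains to analyse $T(\Xi^{\{l\}})$.

**Step 3: conditional means.** Put $x_i=B_l(s_{i-1})/\sqrt w$. By (H1), the conditional mean of $\Phi_i(\Xi^{\{l\}})$ is $\psi(x_i)$, where
$$\psi(x)=\kappa^{-1}n^{-k/2}\sum_a\kappa_a\hat\xi_x(a),\qquad\int\psi=\kappa.$$
The variables $\Phi_i(\Xi^{\{l\}})$ and $\Phi_i(\Xi^\emptyset)$ agree unless $B_l$ vanishes in the window. Hence (13) and the reflection principle give
$$|\psi(x)|\le C^ke^{-|x|},\qquad\mathbb E\Phi_i(\Xi^{\{l\}})^2\le1+C^kw^{1/4}.$$
In particular $\kappa\le C^k$. By orthogonality of martingale differences,
$$T(\Xi^{\{l\}})=\sqrt w\sum_i\psi(x_i)+O_{\mathbb P}(1).$$

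**Step 4: local time.** Let $\psi_0=\int_0^1g_s\,ds$, which has integral $1$. The increment of $L_l$ over window $i$ has conditional mean $\sqrt w\,\psi_0(x_i)$ and second moment $O(w^{3/2})$. Thus
$$\Big\|\sqrt w\sum_i\psi_0(x_i)-\big(L_l(2)-L_l(1)\big)\Big\|_2\le Cw^{1/4}.$$
The function $u=\psi-\kappa\psi_0$ has integral zero and satisfies $|u(x)|\le C^ke^{-|x|}$. Since $\|g_j'\|_\infty\le C/j$, we have $\|P_ju\|_\infty\le C^k/(1+j)$. Also $\mathbb E|u(x_i)|\le C^k\sqrt w$. The Markov property gives
$$\mathbb E\Big(\sqrt w\sum_iu(x_i)\Big)^2\le2w\sum_{i\le j}\mathbb E|u(x_i)|\,\|P_{j-i}u\|_\infty\le C^k\sqrt w\log(1/w).$$
Together with (11), these estimates prove (12). ∎

*Proof of Theorem 3.* Define $\Xi_G$ like $\Xi$, with an independent copy of $G$ in place of $\beta$. By (1),
$$X_n=\sqrt{1-\ell/n}\;S_m+n^{-1/2}\sum_{l\le\ell}(|B_l|-\mathbb E|B_l|).$$
The laws of $G$ and $\beta$ on $C[1,2]$ are equivalent, and $\mathbb E|B_l(t)|=\sqrt{2t/\pi}$ is a Cameron–Martin vector. So Theorem 2 gives $\mathrm{TV}_\infty(X_n,\Xi_G)\to0$. Let $\rho$ be the density of the law of $G$ with respect to that of $\beta$.

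(a) Replacing $r$ by $nr$ when $r\le n$, we may assume that $r\to\infty$. For a function $0\le F\le1$ of the sample,
$$\mathbb EF(\Xi_G)-\mathbb EF(G)=\mathbb E\big[\rho(\beta)(F(\Xi)-F(\beta))\big].$$
Approximate $\rho$ in $L^1$ by a bounded continuous $\rho'$. The polygonal interpolations of the samples of $\Xi$ and $\beta$ both converge uniformly to $\beta$. At a cost $o(1)$, we may therefore evaluate $\rho'$ at these interpolations in the two respective terms. This gives
$$\mathrm{TV}_r(\Xi_G,G)\le\|\rho-\rho'\|_1+2\|\rho'\|_\infty\mathrm{TV}_r(\Xi,\beta)+o(1).$$
Apply Proposition 16(a), and then let $\|\rho-\rho'\|_1\to0$.

(b) By absolute continuity, Proposition 16(b) remains true with $(G,\Xi_G)$ in place of $(\beta,\Xi)$. Hence $\liminf\mathrm{TV}_r(\Xi_G,G)\ge1-2^{-\ell}$, and the same follows for $r=\infty$.

On $\mathcal Z^c$, each $|B_l|$ equals $B_l$ or $-B_l$ throughout $[1,2]$. The conditional law of $\ell^{-1/2}\sum_l|B_l|$ therefore has a density $\rho_0$ with respect to the law of $G$. The conditional law of $\Xi_G$ has density $T_s\rho_0$, where $T_s$ is the Ornstein–Uhlenbeck semigroup of that Gaussian law and $e^{-2s}=\ell/n$. Since $T_s\rho_0\to1$ in $L^1$,
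$$\limsup\mathrm{TV}_\infty(\Xi_G,G)\le\mathbb P(\mathcal Z)=1-2^{-\ell}.\qquad∎$$

## 5. Proof of Theorem 4

Put $f(x)=\sqrt2\,\phi(|x|/\sqrt2)$. Along the grid $t_i=1+i/r$, write the increments of $f(W_k)-\mathbb Ef(W_k)$ as
$$\nabla f(W_k(t_{i-1}))\cdot\big(W_k(t_i)-W_k(t_{i-1})\big)+\rho_i.$$
Dominated convergence gives $\sum_i\mathbb E\rho_i^2\to0$ as $r\to\infty$. The same expansion holds for $\phi(B_l)$. For fixed $n$, it follows that in probability
$$Q_r(X_n)\to\frac2n\sum_{k\le m}V_k+V',\qquad V_k=\int_1^2\phi'\big(|W_k(t)|/\sqrt2\big)^2dt,$$
where $V'$ is independent of the $V_k$.

Replacing the main terms and remainders by jointly Gaussian variables with the same covariances produces the increments of $N_\phi$. The main terms then become independent, with variances $O(1/r)$ whose sum tends to $\mathbb EV_1$. Hence $Q_r(N_\phi)\to\mathbb EV_1$ in probability. Passing to a subsequence of $r$ along which both limits hold almost surely, we obtain
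$$1-\mathrm{TV}_\infty(X_n,N_\phi)\le\sup_x\mathbb P\Big(\sum_{k\le m}V_k=x\Big).$$
By assumption, $(\phi')^2$ is continuous and nonconstant on $(0,\infty)$. The process $|W_1|$ stays near any given positive level throughout $[1,2]$ with positive probability. So $V_1$ has positive finite variance, and the right side tends to zero by the central limit theorem. ∎

## References

1. K. Adhikari and K. Saha, *Fluctuations of eigenvalues of patterned random matrices*, arXiv:1610.00864.
2. V. Bally and L. Caramellino, *Asymptotic development for the CLT in total variation distance*, Bernoulli 22 (2016).
3. Q. Berger and H. Lacoin, *Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift*, arXiv:1503.07315.
4. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
5. A. Bose, S. N. Maurya and K. Saha, *Time dependent fluctuations of linear eigenvalue statistics of some patterned matrices*, arXiv:2010.05152.
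6. A. Bose and K. Saha, *Random Circulant Matrices*, CRC Press, 2018.
7. S. Bubeck, J. Ding, R. Eldan and M. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms 49 (2016).
8. F. Caravenna, R. Sun and N. Zygouras, *Universality in marginally relevant disordered systems*, Ann. Appl. Probab. 27 (2017).
9. A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001).
10. S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Related Fields 143 (2009).
11. A. Dembo, T. Cover and J. Thomas, *Information theoretic inequalities*, IEEE Trans. Inform. Theory 37 (1991).
12. G. Giacomin, H. Lacoin and F. Toninelli, *Disorder relevance at marginality and critical point shift*, Ann. Inst. H. Poincaré Probab. Statist. 47 (2011).
13. M. Harris and M. Keane, *Random coin tossing*, Probab. Theory Related Fields 109 (1997).
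14. I. Herbst, *Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$*, Comm. Math. Phys. 53 (1977).
15. T. Jiang and D. Li, *Approximation of rectangular beta-Laguerre ensembles and large deviations*, J. Theoret. Probab. 28 (2015).
16. K. Kumar, S. N. Maurya and K. Saha, *A unified approach to fluctuations of LES of time-dependent generalized patterned random matrices*, arXiv:2611.06686.
17. A. Lanconelli, *Prohorov-type local limit theorems on abstract Wiener spaces*, arXiv:1607.04530.
18. S. N. Maurya and K. Saha, *Process convergence of fluctuations of linear eigenvalue statistics of random circulant matrices*, arXiv:1909.00686.
19. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
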